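# Failure of local convergence of the continuous regularized Gauss–Newton method in one-dimensional inverse scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous regularized Gauss–Newton method for recovering a real, compactly supported potential on the line from its scattering matrix on a bounded band of wave numbers. For a dense $G_\delta$ set of smooth potentials we find initial guesses from which the method never approaches the solution, whatever the regularization function and the stopping time. These guesses converge to the solution in $C^\infty$ and satisfy every logarithmic source condition with source elements tending to zero. The cause is that sublevel sets of the residual are disconnected. A second construction, with even potentials tending to zero, shows that $1/2$ is the smallest Hölder source exponent for which local convergence holds uniformly on bounded sets. If the quotient of the reflection and transmission coefficients is fitted instead, the method converges locally, with logarithmic rates, at the same generic potentials.

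**Key words.** nonlinear ill-posed problems, continuous Gauss–Newton method, source conditions, inverse scattering, trace formulas, phase retrieval.

**AMS Subject Classifications:** 65J15, 65J20, 34L25, 34A55

## 1. INTRODUCTION AND MAIN RESULTS

Let $F:H_1\to H_2$ be a smooth map between real Hilbert spaces. A solution $y$ of
$$F(u)=f \tag{1.1}$$
is to be computed from data $f_\delta$ with $\|f_\delta-f\|\le\delta$. The continuous regularized Gauss–Newton method [1, 8] follows the trajectory of
$$\dot u=-\big(F'(u)^*F'(u)+\varepsilon(t)I\big)^{-1}\big(F'(u)^*(F(u)-f_\delta)+\varepsilon(t)(u-u_0)\big),\qquad u(0)=u_0. \tag{1.2}$$
We call $\varepsilon$ *admissible* if it is positive, nonincreasing and of class $C^1$. With $A=F'(y)$, the usual source conditions are
$$u_0-y=(A^*A)^\nu v, \tag{1.3}$$
$$u_0-y=(-\ln(\omega A^*A))^{-p}v,\qquad 0<\omega\le 1/(e\|A\|^2). \tag{1.4}$$

Kaltenbacher, Neubauer and Ramm [8, Theorem 1.1] proved the following for exact data. Let $F'$ be bounded near $y$, let $u_0-y\perp N(A)$, and let $\varepsilon$ decrease strictly to zero with $\sup|\dot\varepsilon|/\varepsilon$ small. If $F'$ is Lipschitz and (1.3) holds with $\frac12\le\nu\le1$, then $u(t)\to y$ for small $\|v\|$. Here the required smallness depends on $F$ and $y$ only through the local bounds on $F'$. For $\nu<\frac12$, and for (1.4), they obtain convergence for small $\|v\|$ if, near $y$,
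$$F'(\bar u)=F'(u)R(\bar u,u),\qquad \|R(\bar u,u)-I\|\le C_R\|\bar u-u\|, \tag{1.5}$$
or if, with a sufficiently small $c_R<1$,
$$F'(\bar u)=R(\bar u,u)F'(u),\qquad \|R(\bar u,u)-I\|\le c_R. \tag{1.6}$$
Under (1.4) the error is then $O(|\ln\varepsilon(t)|^{-p})$.

Their motivating example for (1.4) is inverse scattering with a compactly supported potential, where (1.3) is unrealistic and (1.4) asks only for Sobolev smoothness. They do not verify (1.5) or (1.6) for this example. Conditions of this kind are a well-known obstacle in exponentially ill-posed problems [6, 7, 10]. One may hope that they are only a requirement of the proofs. We show that, for scattering on the line, the convergence statement itself is false.

Let $J=[-\frac12,\frac12]$. For integers $s\ge0$, let $X_s$ be the space of real functions in $H^s(\mathbb R)$ that vanish outside $J$, with norm $\|g\|_s=\|(1-\partial^2)^{s/2}g\|_{L^2}$. Let $X_\infty=\bigcap_s X_s$ carry its Fréchet topology. For $q\in X_0$, the solution of $-\psi''+q\psi=k^2\psi$ that equals $e^{ikx}$ to the right of $J$ equals
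$$\big(\alpha_q(k)e^{ikx}+\beta_q(k)e^{-ikx}\big)/(2ik)$$
to the left of $J$. The transmission and reflection coefficients are
$$T=2ik/\alpha_q(k),\qquad R_-=\beta_q(k)/\alpha_q(k),\qquad R_+=\beta_q(-k)/\alpha_q(k).$$
Fix $K=[k_1,k_2]$ with $0<k_1<k_2$, and put
$$F(q)=(T,R_-,R_+)|_K,\qquad H_1=X_s,\qquad H_2=L^2(K;\mathbb C^3), \tag{1.7}$$
where $H_2$ is regarded as a real space. The same data arise at one fixed energy when a stratified slab in $\mathbb R^d$ is illuminated from a range of angles. The map $F$ is real analytic on $X_0$, and its derivatives are bounded on bounded sets. It is injective, by analytic continuation and Marchenko's theorem (see [13]).

Our main result concerns the residual alone.

**Theorem 1.1.** *Let $F$ be given by (1.7). There is a dense $G_\delta$ set $\mathcal Y\subset X_\infty$ with the following property. For each $y\in\mathcal Y$ there are $u_n\in X_\infty$ and $b_n\in(0,1/n)$, $n\ge2$, such that*
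$$\|u_n-y\|_n<1/n,\qquad \|F(u_n)-F(y)\|<b_n^{\,n}, \tag{1.8}$$
*and $\|F(q)-F(y)\|$ is bounded away from zero on the connected component of $u_n$ in*
$$\{q\in X_0:\ \|F(q)-F(y)\|<b_n\}.$$

No a priori bound is imposed on $q$. Thus every continuous path from $u_n$ to $y$, however far it travels, must raise the residual from below $b_n^n$ to $b_n$.

**Corollary 1.2.** *Let $y\in\mathcal Y$, $f=F(y)$ and $s\ge0$.*

(i) *For every $p>0$, the initial guesses $u_0=u_n$ satisfy (1.4) with $\|v_n\|_s\to0$.*

(ii) *For each $n$ there is $c_n>0$ such that the following holds for every admissible $\varepsilon$. If $\|u_0-u_n\|_s<c_n$ and $0\le\delta<c_n$, then the solution of (1.2) exists for all $t\ge0$ and satisfies*
$$\|u(t)-y\|_0\ge c_n,\qquad \|F(u(t))-f_\delta\|\ge c_n\qquad(t\ge0).$$

In particular, no stopping rule gives convergence from these initial guesses, and for small $\delta$ the discrepancy principle never stops.

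The second result shows that the exponent $\frac12$ in [8] is sharp for this problem.

**Theorem 1.3.** *Let $F$ be given by (1.7), $s\ge0$ and $0<\nu<\frac12$. There are even potentials $y_N,u_N$, both tending to zero in $X_s$, such that*
$$u_N-y_N=(F'(y_N)^*F'(y_N))^\nu v_N,\qquad \|v_N\|_s\to0,$$
*and, for every admissible $\varepsilon$, the solution of (1.2) with $u_0=u_N$ and exact data $F(y_N)$ satisfies $\inf_t\|F(u(t))-F(y_N)\|>0$.*

The failure can be removed by fitting a different function of the same measurements.

**Proposition 1.4.** *Let $y\in\mathcal Y$, $s\ge0$ and $\tilde F(q)=(2ikR_-/T)|_K$. Then $\tilde F$ satisfies (1.5) near $y$ in $X_s$. Let $\varepsilon$ be as in the theorem of [8] quoted above. For each $p>0$ there is $m$ such that the method (1.2) for $\tilde F$, with exact data and sufficiently small $\|u_0-y\|_m$, satisfies $\|u(t)-y\|_s=O(|\ln\varepsilon(t)|^{-p})$.*

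**Remark 1.5.** Since $\mathcal Y$ is dense, $F$ satisfies neither (1.5) nor (1.6) in any ball of $X_s$. For (1.5) this follows from [8] and Corollary 1.2. Condition (1.6) would bound the residual on the segment from $u_n$ to $y$ by $Cb_n^n$, contrary to Theorem 1.1. The theorem also applies to every other continuous method that keeps the residual below its initial value, and to iterations that do so on the segments joining their iterates.

Our results do not cover iterations that can jump over the barrier, such as the full-step discrete Gauss–Newton method. They use the presence of $T$ in the data. They make no claim about general potentials in higher dimensions, or about the measure of the set of bad initial guesses.

The mechanism is as follows. An oscillation of frequency $N$ in the potential is almost invisible in $\beta_q|_K$. It is visible in the phase of $T$, but only through $|\beta_q|^2$ near $N$. At high frequencies the data therefore pose a phase retrieval problem. We construct a wave packet for which five moments of $|\beta_q|^2$ confine the phase to two separate families. The solution lies in one family and the initial guess in the other.

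Several ingredients are classical. The ambiguity of phase retrieval under reflection of zeros goes back to Akutowicz [2]. Its counterpart for compactly supported potentials with equal transmission coefficients is due to Zworski [15] and Korotyaev [12], and Lemma 2.2 is a local version of the parametrization in [12]. The positivity in (2.4) underlies the trace formulas of Zakharov and Faddeev [14] and their use by Deift and Killip [4]. Large complex energies are used to control high frequencies in [9]. The closest study of the residual that we know is [3], which excludes spurious critical points for a radial Calderón problem with two unknowns and two measurements. We know of no earlier result that disconnects the sublevel sets arbitrarily near a generic smooth solution.

## 2. AUXILIARY RESULTS

We write $\hat g(k)=\int e^{2ikx}g(x)\,dx$, so that $\int g\bar h=\frac1\pi\int\hat g\,\overline{\hat h}$. Put $\gamma=9/10$. Let $\mathcal G$ be the set of complex functions $\chi$ that vanish outside $J$ and satisfy $|\hat\chi(\xi)|\le C_\chi e^{-|\xi|^\gamma}$ on $\mathbb R$. Dilation and convolution with a Gevrey mollifier show that the real elements of $\mathcal G$ are dense in every $X_s$ and in $X_\infty$. This approximation preserves evenness.

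We recall some facts from [5]. Iteration of the Volterra equation for $\psi$ gives
$$\beta_q(k)=\sum_{n\ge1}\int_{x_1<\dots<x_n}e^{ik(x_n+x_1)}\prod_{j<n}\frac{\sin k(x_{j+1}-x_j)}{k}\prod_{j\le n}q(x_j)\,dx. \tag{2.1}$$
The same series with $e^{ik(x_n-x_1)}$ in place of $e^{ik(x_n+x_1)}$ represents $2ik-\alpha_q(k)$. Let $\mathcal D\cong\mathbb R\times L^2(0,1)$ be the space of functions $c+\int_0^1\varphi(t)e^{2ikt}dt$ with real $c$ and $\varphi$. Since $e^{ikd}\sin(kd)/k=\int_0^de^{2ikt}dt$, the map $q\mapsto\alpha_q-2ik$ is analytic from $X_0$ into $\mathcal D$ and bounded on bounded sets. Moreover,
$$\alpha_q(k)\alpha_q(-k)=4k^2+\beta_q(k)\beta_q(-k), \tag{2.2}$$
and replacing a real $k$ by $-k$ conjugates $\alpha_q$ and $\beta_q$.

Put $a_q=\alpha_q/(2ik)$. Its zeros in the upper half-plane are finitely many points $i\kappa_j$ with $\kappa_j\le\frac12\|q\|_{L^1}$. Their number is bounded on bounded sets of $X_0$, and
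$$a_q(k)=\prod_j\frac{k-i\kappa_j}{k+i\kappa_j}\,\exp\Big(\frac1{\pi i}\int_{\mathbb R}\frac{\ln|a_q(\xi)|}{\xi-k}\,d\xi\Big).$$
For $\operatorname{Re}k>0$ and $\operatorname{Im}k\ge0$, take the branch of $\log a_q(k)$ that vanishes at infinity. It depends continuously on $q$. Define $G_q(k^2)=\frac i2k\log a_q(k)$. The last formula becomes
$$G_q(z)=c_q+\int\frac{d\mu_q(\lambda)}{\lambda-z},\qquad \operatorname{Im}z>0, \tag{2.3}$$
where $c_q$ is real and $\mu_q$ is the finite **positive** measure given by
$$\int\varphi\,d\mu_q=\frac1{2\pi}\int_0^\infty\varphi(\xi^2)\,\xi^2\ln\Big(1+\frac{|\beta_q(\xi)|^2}{4\xi^2}\Big)d\xi+\sum_j\int_0^{\kappa_j}\varphi(-\kappa^2)\kappa^2\,d\kappa. \tag{2.4}$$
If $\varphi$ is a real rational function with simple nonreal poles and $\varphi(\lambda)=O(\lambda^{-2})$, then partial fractions give
$$\int\varphi\,d\mu_q=2\operatorname{Re}\sum_{\operatorname{Im}z>0}\operatorname{Res}_z(\varphi)\,G_q(z). \tag{2.5}$$
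We put $K^2=[k_1^2,k_2^2]$ and write $\operatorname{hm}_z$ for harmonic measure in the upper half-plane.

**Lemma 2.1.** (a) *Let $h$ be entire, with $|h(k)|\le C_h(1+|k|)e^{\varrho|\operatorname{Im}k|}$ and $0\le\varrho\le2$. Then, with an absolute constant $C_0\ge1$,*
$$\ln|h(k)|\le\varrho|\operatorname{Im}k|+\frac{|\operatorname{Im}k|}\pi\int\frac{\ln^+|h(\xi)|}{|\xi-k|^2}\,d\xi\qquad(k\notin\mathbb R), \tag{2.6}$$
$$\ln|h(k)|\le C_0(1+|k|)\Big(1+\int\frac{\ln^+|h(\xi)|}{1+\xi^2}\,d\xi\Big)\qquad(k\in\mathbb C). \tag{2.7}$$

(b) *Let $h$ be entire, with $|h(k)|\le e^{C(1+|k|)}$ and $\|h\|_{L^2(K)}\le Cb$. If $b\le b_0(C,K)$, then $|h(k)|\le b^{1/20}$ for $|k|\le|\ln b|^{3/4}$.*

(c) *Let $G,\tilde G$ be positive multiples of functions $G_q$. If $\|G\|_{L^2(K^2)}\le C$, then*
$$|G(z)|\le C'(1+|z|^2)/\operatorname{Im}z, \tag{2.8}$$
*where $C'$ depends only on $C$ and $K$. If $|G-\tilde G|\le b\le1$ on a measurable set $S\subset(0,\infty)$, then*
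$$|G(z)-\tilde G(z)|\le2\,|G(z)+i|\,|\tilde G(z)+i|\;b^{\operatorname{hm}_z(S)}. \tag{2.9}$$

**Proof of Lemma 2.1.** (a) Inequality (2.6) is the Poisson majorization for functions of exponential type [11, Chapter III]. Average it over the disc with centre $k$ and radius $r=1+|k|$. The average of the Poisson kernel is at most $Cr/(r^2+\xi^2)$. Subharmonicity of $\ln|h|$ then gives (2.7).

(b) Put $\ell=|\ln b|$. Since $h'$ is bounded on $K$, we have $\sup_K|h|\le C'b^{2/3}$. Apply the two-constants theorem between $K$ and the ellipse with foci $k_1,k_2$ and Bernstein parameter $\ell^{7/8}$. For $|k|\le\ell^{3/4}$, the harmonic measure of $K$ is at least $\frac17-o(1)$. Hence $\ln|h(k)|\le-(\frac2{21}-o(1))\ell+O(\ell^{7/8})$.

(c) The imaginary part of $\log(G+i)$ lies in $(0,\pi)$. The $L^2$ bound for conjugate functions gives
$$\int\big|\ln|G+i|-\ln|G(i)+i|\big|^2\,d\operatorname{hm}_i\le\pi^2.$$
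Restricting the integral to $K^2$ bounds $|G(i)|$, and (2.3) then yields (2.8). Finally, $(G+i)^{-1}-(\tilde G+i)^{-1}$ is bounded by $2$ in the half-plane and by $b$ on $S$. The two-constants theorem gives (2.9). $\square$

**Lemma 2.2.** *We have $\beta_q=\widehat{\Phi(q)}$, where, for every $s$, the map $\Phi-I:X_s\to X_{s+1}$ is an everywhere convergent power series without constant or linear term.*

*Call $q$ regular if $\Phi'(q)$ is invertible on $X_0$ and $\beta_q(0)\ne0$. If $q\in X_\infty$ is regular, then $\Phi'(q)$ is invertible on every $X_s$, and the local inverse of $\Phi$ on $X_0$ is continuous from $X_s$ to $X_s$. The regular elements of $X_\infty$ form an open set, and those with $\Phi(q)\in\mathcal G$ are dense in $X_\infty$.*

**Proof of Lemma 2.2.** In (2.1), put $d_j=x_{j+1}-x_j$, $c=(x_1+x_n)/2$ and $Q_d(c)=\prod_jq(x_j)$. Let $1_d$ be the indicator function of $[-d/2,d/2]$, whose transform is $\sin(kd)/k$. For $n\ge2$, the $n$-th term of (2.1) is the transform of
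$$\Phi_n(q)=\int_{\Delta_n}1_{d_1}*\dots*1_{d_{n-1}}*Q_d\;dd,\qquad\Delta_n=\Big\{d_j>0,\ \sum d_j\le1\Big\}. \tag{2.10}$$
This function vanishes outside $J$. Convolution with $1_{d_j}$ is a contraction on $H^s$ and has norm at most $3$ from $H^s$ to $H^{s+1}$.

For $s\ge1$, we use that $H^s$ is an algebra and $|\Delta_n|=1/(n-1)!$. For $s=0$, we use $\int\|Q_d\|_{L^2}^2\,dd\le\|q\|_0^{2n}$. In both cases the $n$-linear map in (2.10) has norm at most $C_s^n/\sqrt{(n-1)!}$ from $X_s^n$ to $X_{s+1}$.

Thus $\Phi'(q)-I$ is compact, and for smooth $q$ the kernel of $\Phi'(q)$ consists of smooth functions. This gives invertibility on every $X_s$. The assertion on the local inverse follows by induction on $s$ from $q=\Phi(q)-(\Phi-I)(q)$.

Openness is clear. By the analytic Fredholm theorem, $\Phi'(tq)$ is invertible for $t$ outside a discrete set. Near such a point $\Phi$ is a local homeomorphism of $X_\infty$, so we can approximate the image by elements of $\mathcal G$ with nonzero integral. $\square$

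**Lemma 2.3.** *Every regular $q_*$ has a neighbourhood in $X_0$ on which*
$$\sup_{\mathbb R}|\alpha_{q_1}-\alpha_{q_2}|\le C\,\big\||\beta_{q_1}|^2-|\beta_{q_2}|^2\big\|_{L^2(\mathbb R)}.$$

**Proof of Lemma 2.3.** Write $\alpha=\alpha_{q_*}$ and $\beta=\beta_{q_*}$. We first show that $\alpha(k)$ and $\alpha(-k)$ have no common zero. By (2.2) and $\beta(0)\ne0$, there is no real one. So suppose that $\alpha(\pm i\kappa)=0$ with $\kappa>0$. Then $\beta(i\kappa)\beta(-i\kappa)=4\kappa^2\neq0$. Differentiating (2.2) with respect to $q$ gives
$$\hat g(i\kappa)\beta(-i\kappa)+\hat g(-i\kappa)\beta(i\kappa)=0$$
for all $g$ in the range of $\Phi'(q_*)$. This is impossible, because that range is $X_0$.

For $S\in2ik+\mathcal D$, define $L_S:\mathcal D\to L^2(\mathbb R)$ by $L_SD=\operatorname{Re}(D\bar S)/(1+|\xi|)$. This operator depends continuously on $S$. Since $\operatorname{Re}(D\bar S)=2\xi\operatorname{Im}D+O(|D|)$, Parseval's identity gives, for $D=c+\int_0^1\varphi e^{2ikt}dt$,
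$$\|D\|_{\mathcal D}\le C\big(\|L_\alpha D\|_{L^2}+|c|+\|D/(1+|\xi|)\|_{L^2}\big).$$
The last two terms are compact seminorms.

If $L_\alpha D=0$, then $D(k)/\alpha(k)=-D(-k)/\alpha(-k)$. This function is entire and odd, and it tends to zero in the closed upper half-plane. Hence $D=0$. It follows that $L_\alpha$ is bounded below, and so is $L_S$ for $S$ near $\alpha$.

Now take $D=\alpha_{q_1}-\alpha_{q_2}$ and $S=(\alpha_{q_1}+\alpha_{q_2})/2$. By (2.2), $2\operatorname{Re}(D\bar S)=|\beta_{q_1}|^2-|\beta_{q_2}|^2$, and the lemma follows. $\square$

**Lemma 2.4.** *Let $y\in X_\infty$ be regular, and let $A$ be $F'(y)$ or $\tilde F'(y)$, acting on $X_s$. Let $p>0$, and let $r>4p/3$ be an integer. Every $w\in X_{2s+r}$ is orthogonal to $N(A)$ and has the form $w=(-\ln(\omega A^*A))^{-p}v$ with $\|v\|_s\le C\|w\|_{2s+r}$.*

**Proof of Lemma 2.4.** Let $E_\Lambda$ be the spectral projection of $A^*A$ for $[0,\Lambda]$, with $\Lambda$ small. Let $h=E_\Lambda h$ and $\|h\|_s=1$. Since $\beta_q=2ikR_-/T$, the transform of $\Phi'(y)h$ has norm at most $C\sqrt\Lambda$ in $L^2(K)$. By Lemma 2.1(b), it is at most $\Lambda^{1/40}$ for $|k|\le(\frac12|\ln\Lambda|)^{3/4}$. It is also bounded in $L^2(\mathbb R)$. Extending $g$ to $\mathbb R$ and splitting Parseval's integral, we obtain
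$$\Big|\int_Jg\,\Phi'(y)h\Big|\le C\|g\|_{H^r(J)}|\ln\Lambda|^{-3r/4}. \tag{2.11}$$

Write the adjoint of $\Phi'(y)$ in $L^2(J)$ as $I+S$. By (2.10), $Sg$ is a convergent sum of integrals of products of translates of $y$ with a translate of $1_{d_1}*\dots*1_{d_{n-1}}*g$. Any extension of $g$ may be used here. The estimates in Lemma 2.2 show that $S:H^j(J)\to H^{j+1}(J)$ is bounded for all $j\ge0$.

Hence the solution of $(I+S)g=(1-\partial^2)^sw$ satisfies $\|g\|_{H^r(J)}\le C\|w\|_{2s+r}$. For this $g$, the left side of (2.11) is $|(w,h)_s|$. Therefore
$$\|E_\Lambda w\|_s\le C\|w\|_{2s+r}|\ln\Lambda|^{-3r/4}.$$
Summation over the spectral intervals with endpoints $e^{-2^j}$ proves the lemma. $\square$

Let $\mathcal C(y,b)$ denote the component of $y$ in $\{q\in X_0:\|F(q)-F(y)\|<b\}$. This set need not be bounded. The next lemma replaces a bound on the potential.

**Lemma 2.5.** *Let $y$ range over a bounded subset of $X_0$. There are $b_0,C>0$ such that, for $b\le b_0$ and $q\in\mathcal C(y,b)$, the function $G_q$ satisfies (2.8) with a uniform constant, and*
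$$|\alpha_q(k)|+|\beta_q(k)|\le e^{C(1+|k|)}\qquad(k\in\mathbb C), \tag{2.12}$$
$$\|G_q-G_y\|_{L^2(K^2)}\le Cb,\qquad |G_q-G_y|\le b^{1/21}\ \text{ on }[k_1^2,|\ln b|^{3/2}]. \tag{2.13}$$
*If $q_j\in\mathcal C(y,b)$ and $F(q_j)\to F(\tilde y)$ for some $\tilde y\in X_0$, then $\beta_{q_j}\to\beta_{\tilde y}$ locally uniformly.*

**Proof of Lemma 2.5.** Let $\mathcal C'$ consist of those $q\in\mathcal C(y,b)$ for which $\sup_K|\log a_q-\log a_y|\le1$. This set contains $y$ and is relatively closed.

For $q\in\mathcal C'$, the function $G_q$ is uniformly bounded on $K^2$, so (2.8) holds. Evaluating $\operatorname{Im}G_q(i)$ gives
$$\int\frac{\xi^2}{1+\xi^4}\ln|a_q(\xi)|\,d\xi\le C.$$
Put $m=\max_{[-1,1]}\ln^+|\alpha_q|$. Splitting at $|\xi|=\theta<1$, we obtain
$$\int\frac{\ln^+|\alpha_q|}{1+\xi^2}\,d\xi\le C\theta^{-2}+2\theta m.$$
By (2.7), $m\le2C_0(1+C\theta^{-2}+2\theta m)$. The choice $\theta=1/(8C_0)$ bounds $m$, and hence the integral. Since $|\beta_q|\le|\alpha_q|$ on $\mathbb R$, (2.7) gives (2.12).

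Next, $\alpha_q-\alpha_y=\alpha_q\alpha_y(T_y-T_q)/(2ik)$ has norm at most $Cb$ in $L^2(K)$. Lemma 2.1(b) gives $|\alpha_q-\alpha_y|\le b^{1/20}$ for $|k|\le|\ln b|^{3/4}$.

On $[k_1,|\ln b|^{3/4}]$ we have $|\alpha_y|\ge2k_1$. Thus $\log a_q-\log a_y$ lies within $Cb^{1/20}$ of $2\pi i\mathbb Z$ there. The multiple of $2\pi i$ is constant, and it is zero on $K$ by the definition of $\mathcal C'$. This proves (2.13). It also shows that $\mathcal C'$ is relatively open, so $\mathcal C'=\mathcal C(y,b)$.

Finally, $F(q_j)\to F(\tilde y)$ implies $\beta_{q_j}\to\beta_{\tilde y}$ in measure on $K$. The last assertion follows from (2.12), Montel's theorem and the identity theorem. $\square$

Let $W$ be the space of entire functions $B$ of exponential type at most $1$ with $(1+x^2)B\in L^2(\mathbb R)$. These are the transforms of the complex $H^2$ functions that vanish outside $J$. Put
$$m_j(B)=\int x^j|B(x)|^2dx,\qquad\sigma(B)=\operatorname{Im}\big(\overline{B(0)}B(1)\big).$$
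We write $\tilde B\sim B$ if $m_j(\tilde B)=m_j(B)$ for $0\le j\le4$.

**Lemma 2.6.** (a) *There is $\chi\in\mathcal G$ such that $\sigma(\tilde B)\ne0$ for all $\tilde B\in W$ with $\tilde B\sim\hat\chi$.*

(b) *There is a real, even $\chi\in\mathcal G$ such that $\tilde B(0)\ne0$ for all $\tilde B\in W$ with $\tilde B\sim\hat\chi$.*

**Proof of Lemma 2.6.** Let $P(x)=(x^2-\pi^2/4)(x^2-9\pi^2/4)$ and $x_n=\pi(n+\frac12)$. For $B\in W$, the sampling theorem gives
$$\int P|B|^2dx=\pi\sum_{n\in\mathbb Z}P(x_n)|B(x_n)|^2\ge0.$$
Equality holds exactly when $B$ vanishes at all nodes other than the four zeros of $P$. By the sampling series, this means that $B=c(z)\cos z/P(z)$ for a polynomial $c$. The condition $x^2B\in L^2$ forces $\deg c\le1$.

Put $B_0=c_0(z)\cos z/P(z)$, with $c_0=z+i$ in case (a) and $c_0=1$ in case (b). Suppose that $\tilde B\in W$ satisfies
$$m_j(\tilde B)=m_j(B_0)\quad(j\le3),\qquad m_4(\tilde B)\le m_4(B_0). \tag{2.14}$$
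Then $\int P|\tilde B|^2\le0$, so $\tilde B=c\cos z/P$ with $\deg c\le1$. The polynomial $|c(x)|^2-|c_0(x)|^2$ has degree at most two and is orthogonal to $1,x,x^2$ for the weight $\cos^2x/P^2$. It therefore vanishes.

In case (a) we obtain $c=e^{i\theta}(z\pm i)$, and $|\sigma(\tilde B)|=|\cos1/(P(0)P(1))|\ne0$. In case (b) we obtain $c=e^{i\theta}$, and $\tilde B(0)\ne0$.

Choose $\chi_n\in\mathcal G$, real and even in case (b), with $\hat\chi_n\to B_0$ in $W$. Suppose that each $\chi_n$ fails, with a counterexample $\tilde B_n$. A subsequence of $\tilde B_n$ converges weakly in $W$, hence locally uniformly. The fourth moments are bounded, so the limit satisfies (2.14). But it also has $\sigma=0$ in case (a), or vanishes at $0$ in case (b). This is a contradiction. $\square$

For the last lemma, fix $M\ge1$ and put $\tau=N^{-M}$ and $\eta_N(\lambda)=(\lambda-N^2)/(2N)$. Let $w_N\ge0$ be functions on $\mathbb R$ such that $w_N(\xi^2)\ge c>0$ for $|\xi-N|\le N/2$, and $w_N((N+x)^2)\to1$ locally uniformly in $x$. Define
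$$m_{j,N}(q)=8\pi\tau^{-2}\int\eta_N^j\,w_N\,d\mu_q.$$

**Lemma 2.7.** *Let $B=\hat\chi$ with $\chi\in\mathcal G$. Suppose that, along a sequence $N\to\infty$, the potentials $q_N\in X_0$ satisfy (2.12) with a common constant, and*
$$\int\frac{d\mu_{q_N}}{N^4+\lambda^2}\le CN^{-4},\qquad m_{j,N}(q_N)\to m_j(B)\quad(0\le j\le6). \tag{2.15}$$
*Then a subsequence of $B_N(z)=\tau^{-1}\beta_{q_N}(N+z)$ converges locally uniformly to some $\tilde B\in W$ with $\tilde B\sim B$.*

**Proof of Lemma 2.7.** In the variable $x=\xi-N>-N$, the measure $8\pi\tau^{-2}\mu_{q_N}$ has density
$$e_N^{-2}\ln\big(1+e_N^2|B_N(x)|^2\big),\qquad e_N=\tau/(2\xi). \tag{2.16}$$
For $e_N\le1$, concavity shows that this is at least $\ln(1+|B_N|^2)$. The bound on $m_{0,N}$ therefore gives
$$\int_{|x|\le N/2}\ln^+|B_N|\,dx\le C. \tag{2.17}$$

For $|x|>N/2$ we have $x^2\ge c(N^2+\xi^2)$ and
$$\ln^+|B_N|\le M\ln N+\ln^+|2\xi|+\ln|a_{q_N}(\xi)|.$$
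The integral of $\ln|a_{q_N}|/(N^2+\xi^2)$ is $O(N^{-2})$. On $|\xi|\le1$ this follows from (2.12). On $|\xi|\ge1$ it follows from (2.15), because $(N^2+\xi^2)^{-1}\le N^2\xi^2/(N^4+\xi^4)$ there. Consequently,
$$\int_{|x|>N/2}x^{-2}\ln^+|B_N|\,dx\to0. \tag{2.18}$$

By Lemma 2.2, each $B_N$ satisfies the hypothesis of Lemma 2.1(a) with $\varrho=1$. Estimates (2.7), (2.17) and (2.18) give a subsequence converging locally uniformly to a function $\tilde B$ of exponential type. By (2.6),
$$\ln|\tilde B(z)|\le|\operatorname{Im}z|+C/|\operatorname{Im}z|.$$

Consider the images of the positive measures $8\pi\tau^{-2}w_N\mu_{q_N}$ under $\eta_N$. By (2.16), their densities converge to $|\tilde B|^2$ uniformly on bounded intervals. Their sixth moments are bounded, so $(1+|x|^3)\tilde B\in L^2$ and the moments of order at most four converge. The Paley–Wiener theorem and the last display show that $\tilde B\in W$. $\square$

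## 3. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1.1.** Fix an integer $M\ge1$ and a regular $q_*\in X_\infty$ with $g_*=\Phi(q_*)\in\mathcal G$. Constants may depend on $M$ and $q_*$, and $N$ is large.

*Step 1: two potentials with almost the same data.* Let $\chi^+$ be the function of Lemma 2.6(a), and put $\chi^-(x)=\overline{\chi^+(-x)}$ and $B^\pm=\widehat{\chi^\pm}$. On $\mathbb R$ we have $B^-=\overline{B^+}$. Hence $B^+$ and $B^-$ have the same moments, and $\sigma(B^-)=-\sigma(B^+)\ne0$. With $\tau=N^{-M}$, define
$$y_N^\pm=\Phi^{-1}\big(g_*+2\tau\operatorname{Re}(\chi^\pm e^{-2iNx})\big),$$
using the local inverse at $q_*$. By Lemma 2.2, $y_N^\pm\in X_\infty$, and $y_N^\pm\to q_*$ in $X_{M-1}$. For real $\xi$,
$$\beta_{y_N^\pm}(\xi)=\hat g_*(\xi)+\tau B^\pm(\xi-N)+\tau\,\overline{B^\pm(-\xi-N)}. \tag{3.1}$$

For $\xi\ge0$, the squared modulus of (3.1) equals
$$|\hat g_*(\xi)|^2+\tau^2|B^+(\xi-N)|^2+O\big(e^{-(N^\gamma+\xi^\gamma)/2}\big).$$
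The first two terms do not depend on the sign. By Lemma 2.3, the two functions $\alpha_{y_N^\pm}$ differ by $O(e^{-N^\gamma/2})$. By (3.1), so do the two functions $\beta_{y_N^\pm}$ on $\pm K$. Thus
$$\|F(y_N^+)-F(y_N^-)\|\le Ce^{-N^\gamma/2}. \tag{3.2}$$

*Step 2: the barrier.* Put $b=\exp(-N^{5/6})$ and
$$\sigma_N(q)=\operatorname{Im}\big(\overline{\beta_q(N)}\,\beta_q(N+1)\big).$$
Let $y=y_N^-$. We claim that, for large $N$,
$$\sigma_N(q)\ne0\qquad\text{for all }q\in\mathcal C(y,b). \tag{3.3}$$

By (2.13), $|G_q-G_y|\le b^{1/21}$ on $[k_1^2,N^{5/4}]$. For fixed $\zeta$ in the upper half-plane, this interval has harmonic measure at least $c_\zeta N^{-3/4}$ at $N^2\zeta$. Estimates (2.8) and (2.9) give, uniformly in $q\in\mathcal C(y,b)$,
$$|G_q(N^2\zeta)-G_y(N^2\zeta)|\le C_\zeta N^4\exp(-c_\zeta' N^{1/12}). \tag{3.4}$$
Since $\mu_y(\mathbb R)$ is bounded, the choice $\zeta=i$ gives the first condition in (2.15).

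Choose
$$w_N(\lambda)=w(\lambda/N^2),\qquad w(\zeta)=\frac{2\zeta^{2M+4}}{1+\zeta^{2M+12}}.$$
For $j\le6$, the function $\eta_N^jw_N$ is admissible in (2.5). Its poles are fixed multiples of $N^2$, and its residues grow polynomially in $N$. By (3.4), $m_{j,N}(q)-m_{j,N}(y)\to0$ uniformly in $q$.

We now compute the limit of $m_{j,N}(y)$. For $\xi=N+x\ge N/2$, (3.1) shows that $\tau^{-1}\beta_y(\xi)$ tends to $B^-(x)$ and is bounded by $Ce^{-|x|^\gamma/2}$. Also $w_N\le2$, and $\eta_N(\xi^2)=x+x^2/(2N)$. By (2.16) and dominated convergence, this range contributes $m_j(B^+)+o(1)$.

On the remaining range $\lambda<N^2/4$, every moment of $\mu_y$ is bounded uniformly in $N$. Indeed, $|\beta_y(\xi)|\le Ce^{-\xi^\gamma}$ for $0<\xi<N/2$, and the $\kappa_j$ are bounded in size and number. On this part of the support, $|\eta_N|\le N$ and $w_N\le2(\lambda/N^2)^{2M+4}$. Its contribution is therefore $O(N^{2M+6-4M-8})=o(1)$.

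Thus every sequence $q_N\in\mathcal C(y_N^-,b)$ satisfies the hypotheses of Lemma 2.7. If $\sigma_N(q_N)=0$ along a sequence $N\to\infty$, that lemma produces $\tilde B\sim B^+$ with $\sigma(\tilde B)=0$. This contradicts Lemma 2.6(a), and (3.3) follows.

By (3.1), $\tau^{-2}\sigma_N(y_N^\pm)\to\pm\sigma(B^+)$. Since $\sigma_N$ is continuous, its sign on the whole of $\mathcal C(y_N^-,b)$ is opposite to that of $\sigma_N(y_N^+)$.

Let $\tilde y$ be close enough to $y_N^+$ that $\sigma_N(\tilde y)$ and $\sigma_N(y_N^+)$ have the same sign. Then
$$\inf\{\|F(q)-F(\tilde y)\|:\ q\in\mathcal C(y_N^-,b)\}>0. \tag{3.5}$$
Otherwise, the last assertion of Lemma 2.5 would give $q_j\in\mathcal C(y_N^-,b)$ with $\sigma_N(q_j)\to\sigma_N(\tilde y)$, which the signs exclude.

*Step 3: genericity.* Let $\mathcal O_n$ be the interior of the set of $y\in X_\infty$ for which $u_n$ and $b_n$ as in the theorem exist. Take $M>n$, $u_n=y_N^-$ and $b_n=b/2$.

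Since $\gamma>5/6$, (3.2) shows that, for large $N$, the inequalities (1.8) hold for all $y$ in a neighbourhood of $y_N^+$. For such $y$, the component of $u_n$ in $\{\|F(q)-F(y)\|<b/2\}$ is contained in $\mathcal C(y_N^-,b)$. By (3.5), $y_N^+\in\mathcal O_n$.

The potentials $q_*$ are dense in $X_\infty$, and $M$ is arbitrary. Hence $\mathcal O_n$ is dense. Let $\mathcal Y$ be the set of regular elements of $\bigcap_{n\ge2}\mathcal O_n$. Baire's theorem completes the proof. $\square$

**Proof of Corollary 1.2.** Part (i) follows from (1.8) and Lemma 2.4.

Along a solution of (1.2),
$$\frac d{dt}\Big(\|F(u)-f_\delta\|^2+\varepsilon\|u-u_0\|_s^2\Big)=-2\|F'(u)\dot u\|^2-2\varepsilon\|\dot u\|_s^2+\dot\varepsilon\|u-u_0\|_s^2\le0.$$
Thus $u$ is bounded on bounded time intervals. The vector field in (1.2) is Lipschitz on bounded sets, so the solution is global. Moreover,
$$\|F(u(t))-f_\delta\|\le\|F(u_0)-f_\delta\|\qquad(t\ge0). \tag{3.6}$$

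Let $\theta_n>0$ be the infimum of the residual on the component in Theorem 1.1. Note that $b_n^n<b_n/2$. Choose $c_n<\min\{b_n/4,\theta_n/2\}$ so small that the residual is below $b_n/2$ on $\{\|q-u_n\|_0<c_n\}$ and below $\theta_n$ on $\{\|q-y\|_0<c_n\}$.

By (3.6), $\|F(u(t))-f\|<b_n$ for all $t$. The trajectory therefore remains in the component of $u_n$, and $\|F(u(t))-f\|\ge\theta_n$. Both inequalities in (ii) follow. $\square$

**Proof of Theorem 1.3.** Choose $\rho\in(0,1]$ with $2\nu(1+\rho)<1$, and put $\theta=\rho/320$. The integer $M$ will be large, depending on $\nu,\rho,s$ and $K$. Constants $C$ may depend on $M$.

Let $\chi$ be as in Lemma 2.6(b), and put
$$B=\hat\chi,\qquad h_N=2\chi\cos(2Nx),\qquad\tau=N^{-M},\qquad y=y_N=\tau h_N.$$
Let $A=F'(y)$, and let $E$ be the spectral projection of $A^*A$ for $[0,\tau^{2+2\rho}]$. Define
$$u_N=-y+2Ey.$$
Then $\|u_N\|_s=\|y\|_s\le C\tau N^s$. Also $u_N-y=-2(I-E)y=(A^*A)^\nu v_N$, where
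$$\|v_N\|_s\le CN^s\tau^{1-2\nu(1+\rho)}\to0.$$

The reflection $q(x)\mapsto q(-x)$ fixes $T$ and interchanges $R_-$ and $R_+$. It therefore commutes with $E$ and with the vector field of (1.2) for the data $F(y)$. Hence $u_N$ and the whole trajectory are even. For even $q$, the function $\beta_q$ is real on $\mathbb R$.

*Step 1: $u_N$ is close to $-y$.* We show that
$$\|Eh_N\|_s\le C\tau^{2\theta}. \tag{3.7}$$
Let $h=Eh$ with $\|h\|_s=1$, so that $\|Ah\|\le\tau^{1+\rho}$. Put
$$c=\tau^{-1}\int h,\qquad H(k)=\iint e^{2ik|x-x'|}h_N(x)h(x')\,dx\,dx'.$$
Let $\dot\alpha$ be the derivative of $\alpha_q$ at $y$ in the direction $h$. The integral of $h_N$ is smaller than every power of $1/N$. Differentiating the series for $\alpha_q$ therefore gives
$$-2ik\,\dot\alpha(k)/\tau=2ikc+H(k)+O(\tau)\qquad\text{on }K.$$
Since $\|\dot\alpha\|_{L^2(K)}\le C\|Ah\|$, we obtain $\|2ikc+H\|_{L^2(K)}\le C\tau^\rho$.

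Now $|H(k)|\le Ce^{2|k|}$, so $c$ is bounded. Apply Lemma 2.1(b) to $2ikc+H$ and evaluate at $k=im$, $m=1,\dots,l$, where $l=\lfloor\rho M/80\rfloor$. Parseval's identity gives
$$\frac1\pi\int\frac{\hat h_N\overline{\hat h}}{\xi^2+m^2}\,d\xi=2c+O(\tau^{\rho/20}). \tag{3.8}$$

Put $Q(\lambda)=\prod_{m=1}^l(\lambda+m^2)$ and $V(\lambda)=(1+4\lambda)^s$. Let $P_N$ be the Taylor polynomial of $VQ$ at $N^2$ of degree $l-2$. Then
$$\frac{P_N}Q=\sum_{m=1}^l\frac{c_m}{\lambda+m^2},\qquad\sum_mc_m=0,\qquad|c_m|\le CN^{2l+2s}.$$
For $\lambda\ge0$, the remainder satisfies
$$|VQ-P_N|\le C|\lambda-N^2|^{l-1}(N^2+\lambda)^{s+1}.$$
For $|\xi|\ge N/2$ and $l\ge2s+1$, this gives
$$|(V-P_N/Q)(\xi^2)|\le CN^{2s+1-l}\big||\xi|-N\big|^{l-1}.$$
On $|\xi|<N/2$, the function $\hat h_N(\xi)=B(\xi-N)+B(\xi+N)$ is smaller than every power of $1/N$.

We have $(h_N,h)_s=\frac1\pi\int V(\xi^2)\hat h_N\overline{\hat h}\,d\xi$. Combining (3.8) with these bounds yields, for large $M$,
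$$|(h_N,h)_s|\le C\big(N^{2l+2s}\tau^{\rho/20}+N^{2s+1-l}\big)\le C\tau^{\rho/160}.$$
This proves (3.7).

On the segment from $-y$ to $u_N$, we have $\|F'(u)-A\|\le C\tau$. Hence, on this segment,
$$\|F(u)-F(-y)\|\le2\|AEy\|+C\tau\|Ey\|_s\le C\tau^{2+2\theta}.$$
The second-order terms cancel in $F(y)-F(-y)$, and
$$F'(0)y=\big(\hat y(0),\hat y(k),\hat y(-k)\big)/(2ik)$$
is smaller than every power of $1/N$ on $K$. Thus $\|F(y)-F(-y)\|\le C\tau^3$. By (3.6), the segment and the trajectory both lie in $\mathcal C(-y,b)$, where $b=\tau^{2+\theta}$.

*Step 2: the barrier.* Let $q\in\mathcal C(-y,b)$. The series for $\alpha$ gives $G_{-y}=O(\tau^2)$ on $K^2$. By (2.13), $\tau^{-2}G_q$ is bounded in $L^2(K^2)$, and so it satisfies (2.8). In particular $\int(1+\lambda^2)^{-1}d\mu_q\le C\tau^2$, which implies the first condition in (2.15).

Again by (2.13), $\tau^{-2}|G_q-G_{-y}|\le C\tau^\theta$ on a subset of $K^2$ of at least half its measure. At the four roots of $1+z^8$ in the upper half-plane, (2.9) gives
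$$\tau^{-2}|G_q(z)-G_{-y}(z)|\le C\tau^{c_K\theta},$$
where $c_K>0$ depends only on $K$.

Take $w_N=(1+N^{16})/(1+\lambda^8)$. For $j\le6$, the residues of $\eta_N^jw_N$ and its supremum on $\mathbb R$ are $O(N^{22})$. By (2.5),
$$|m_{j,N}(q)-m_{j,N}(-y)|\le CN^{22}\tau^{c_K\theta},$$
which tends to zero if $M$ is large.

By Lemma 2.2, $\beta_{\pm y}=\pm\tau\hat h_N+O(\tau^2)$ in $L^2\cap L^\infty$. Also $\kappa_j=O(\tau)$. It follows from (2.4) that $8\pi\tau^{-2}\mu_{-y}$ differs by $O(\tau)$, in total variation, from the image under $\xi\mapsto\xi^2$ of $1_{\{\xi>N/2\}}|B(\xi-N)|^2d\xi$. Hence $m_{j,N}(-y)\to m_j(B)$ if $M>22$.

Lemmas 2.7 and 2.6(b) now show that, for large $N$, $\beta_q(N)\ne0$ on $\mathcal C(-y,b)$. Along the segment and the trajectory, this number is real. It therefore keeps the sign of $\beta_{-y}(N)$.

Since $\tau^{-1}\beta_{\pm y}(N)\to\pm B(0)\ne0$, that sign is opposite to the sign of $\beta_y(N)$. By the last assertion of Lemma 2.5, no sequence $F(u(t_j))$ can converge to $F(y)$. $\square$

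**Proof of Proposition 1.4.** We have $\tilde F(q)=\widehat{\Phi(q)}|_K$. Since $y$ is regular, Lemma 2.2 shows that $\Phi'(u)$ is Lipschitz and uniformly invertible on $X_s$ for $u$ near $y$. Thus (1.5) holds with
$$R(\bar u,u)=\Phi'(u)^{-1}\Phi'(\bar u).$$
Take $m=2s+r$ as in Lemma 2.4. That lemma gives $u_0-y\perp N(\tilde F'(y))$ and (1.4) with $\|v\|_s\le C\|u_0-y\|_m$. The assertion now follows from [8, Theorem 1.1(ii)]. $\square$
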